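# How far can the bias of v-fold cross-validation be corrected without smoothness?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Burman's correction removes the leading bias of v-fold cross-validation for smooth functionals. We study rules, smooth or not, that globally minimize the loss by which they are assessed. We assume a scaling condition, which is verified for regular estimators, a family of threshold classifiers and finite sets of rules. For a threshold classifier with cube-root behaviour, Burman's correction reverses the sign of the asymptotic bias and enlarges it by a factor between 1·4 and 2.

A different correction, computed from the same fits, removes this bias and retains Burman's bias order and variance expansion in smooth problems. Its asymptotic bias is under 1% of the optimism whenever the optimism decays like $n^{-\alpha}$, with $\alpha\in[\frac12,1]$ unknown. Over these power laws and their mixtures, the smallest worst-case asymptotic relative bias of any estimate based on the losses of these fits, linear or not, lies between $1/(192v^2)$ and $1/\{192(v-1)^2\}$.

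*Some key words:* Bias correction; Classification tree; Cube-root asymptotics; Minimax bias; v-fold cross-validation.

## 1. INTRODUCTION

Since v-fold cross-validation assesses rules fitted to only part of the sample, it is biased. Burman (1989) proposed a correction and showed that, under von Mises differentiability, it lowers the bias from order $n^{-1}$ to order $n^{-2}$. His motivation included the trees of Breiman et al. (1984). A split point, however, is not a differentiable functional, and typically has cube-root asymptotics (Kim & Pollard, 1990; Bühlmann & Yu, 2002). We ask how much of the bias can be removed when differentiability is dropped.

Later corrections by Yanagihara, Tonda & Matsumoto (2006) and Fushiki (2011) also assume smoothness. Arlot (2008) and Arlot & Lerasle (2016) gave nonasymptotic results for histograms and projection estimators, whose optimism is nearly or exactly proportional to $1/n$. Aghbalou, Portier & Sabourin (2023) bounded the error of the corrected estimate for uniformly stable rules, and Nachum, Urbanke & Weinberger (2026) gave lower bounds for the mean squared error of the uncorrected one. Closest in aim are Dhanjal et al. (2016), who studied the correction experimentally for trees and support vector regression, and rescaled it by an estimated learning rate.

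We show that no rate need be estimated. For a minimizer, the optimism is tied to the slope of the training error curve, so the training errors of the v fits carry information that Burman's correction leaves unused. Using it reduces the worst-case relative bias from order $v^{-1}$ to order $v^{-2}$. We prove a lower bound of the same order and find its sharp constant.

Section 2 describes the estimates and § 3 the lower bound. Numerical values are in § 4 and conclusions in § 5. The theorems are stated in § 6 and proved in the Appendix.

## 2. CORRECTED v-FOLD CROSS-VALIDATION FOR MINIMIZERS

### 2·1. *General description*

Let $Z_1,\ldots,Z_n$ be a random sample from $F$, and let $F_m$ be the empirical distribution of the first $m$ observations. For a loss $\ell$ and a signed measure $Q$, put $L(\theta,Q)=\int\ell(z,\theta)\,dQ(z)$. The fit $\hat\theta(F_m)$ minimizes $L(\theta,F_m)$ over a set $\Theta$. We call $(F,\ell,\Theta)$ a problem. It may depend on $n$, and is called fixed if it does not. Measurability and integrability of the quantities below are assumed.

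Write
$$s=\inf_\theta L(\theta,F),\quad s_m=L\{\hat\theta(F_m),F\},\quad R_m=L\{\hat\theta(F_m),F_m\},\quad \omega_m=E(s_m-R_m).$$
The target is the prediction error $s_n$, and $\omega_n$ is the optimism of the training error. The *relative bias* of an estimate $S$ is $E(S-s_n)/\omega_n$.

Our assumption concerns the expected minimum when the sampling error is multiplied by $\sigma$:
$$\Psi_m(\sigma)=E\sup_\theta\,[s-L\{\theta,F+\sigma(F_m-F)\}].$$

*Condition S.* There are constants $c_n>0$ and a finite function $M$ such that
$$\Psi_m(\sigma)/c_n\to M(\sigma r^{1/2})\quad(\sigma>0)$$
whenever $n\to\infty$, $m\le n$ and $n/m\to r\in[1,\infty)$.

Thus using $n/r$ observations has the same effect as inflating the noise by $r^{1/2}$, as happens under a Gaussian approximation. For a fixed problem with $M(1)>0$, the condition forces
$$M(\sigma)=M(1)\sigma^{2\alpha}\tag{2·1}$$
for some $\alpha\ge\frac12$, and then $\omega_m/\omega_n\to r^\alpha$. We call $\alpha$ the exponent. The following examples satisfy Condition S and give every exponent in $[\frac12,1]$.

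*Example* 1: *regular estimators.* Let $\Theta\subset\mathbb R^k$ be compact and convex. Let $\ell(z,\cdot)$ be Lipschitz, with a constant that has a finite third moment. Suppose that $L(\cdot,F)$ has a unique minimizer $\theta_0$, which is interior, with positive definite Hessian. Suppose also that $\ell(Z,\cdot)$ is almost surely differentiable at $\theta_0$, with a gradient that is not almost surely zero. Then $\alpha=1$. Under the usual conditions this covers least-squares and $L^1$ regression with bounded coefficients.

*Example* 2: *a classification tree.* Let $Z=(J,X,Y)$, where $J$ and $X$ are independent and uniform on $\{1,\ldots,K\}$ and $[-1,1]$. Let $Y$ be binary, with
$$\operatorname{pr}(Y=1\mid J,X)=\tfrac12\{1+\operatorname{sgn}(X)|X|^{\kappa-1}\},\quad\kappa>1.$$
The rule $\theta\in[-1,1]^K$ predicts 1 when $X>\theta_J$, and so is a tree with $2K$ leaves. The loss is misclassification, and in each stratum we take the smallest minimizer. If $K=o(n)$, then $\alpha=\kappa/(2\kappa-1)$ and $c_n=(K/n)^\alpha$. In the ordinary case $\kappa=2$, the probability crosses $\frac12$ with nonzero slope and $\alpha=\frac23$.

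*Example* 3: *tied rules.* Let $\Theta$ be finite and the loss bounded. Suppose that two minimizers of $L(\cdot,F)$ have losses that differ with positive probability. Then $\alpha=\frac12$.

Adding the suitably scaled losses of independent problems adds their functions $M$. We therefore let $\mathcal C$ be the class of problems satisfying Condition S with
$$M(\sigma)=\int\frac{\sigma^{2\alpha}}{2\alpha}\,d\lambda(\alpha),\tag{2·2}$$
where $\lambda$ is a finite nonzero measure on $[\frac12,1]$.

### 2·2. *The uncorrected estimate and Burman's correction*

Fix $v\ge2$, let $v$ divide $n$, and put $r=v/(v-1)$. Split the sample into $v$ equal groups, independently of the data. Let $\bar F_{nj}$ and $F_{nj}$ be the empirical distributions inside and outside group $j$. Put $\hat\theta=\hat\theta(F_n)$ and $\hat\theta_j=\hat\theta(F_{nj})$, and define
$$A=v^{-1}\sum_j\{L(\hat\theta,F_{nj})-L(\hat\theta_j,F_{nj})\},\quad B=v^{-1}\sum_j\{L(\hat\theta_j,F_n)-L(\hat\theta,F_n)\}.$$
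So $A$ is the excess loss of the full fit on the learning sets, and $B$ is the excess loss of the learning fits on the full sample. The uncorrected estimate and Burman's estimate are
$$\mathrm{CV}=v^{-1}\sum_jL(\hat\theta_j,\bar F_{nj}),\quad \mathrm{CV}^*=\mathrm{CV}-B.$$
Under (2·1), their relative biases tend respectively to
$$\{1-(2\alpha)^{-1}\}(r^\alpha-1),\quad r^{\alpha-1}-1.\tag{2·3}$$

The first vanishes only at $\alpha=\frac12$ and the second only at $\alpha=1$. With $u=r^{1/3}$, their values at $\alpha=\frac23$ are $(u^2-1)/4$ and $-(u-1)/u$. In that case the correction multiplies the bias by $-4/\{u(u+1)\}$. This factor is $-1{\cdot}40$ for $v=2$ and decreases to $-2$ as $v$ grows.

### 2·3. *A correction that does not depend on the exponent*

In smooth problems $A$ and $B$ agree to leading order. Their difference measures the departure from smoothness, and we propose
$$\mathrm{CV}^\dagger=\mathrm{CV}^*+\tau_v(A-B),\quad \tau_v=\frac{2}{(u-1)(u+2)}.\tag{2·4}$$
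This needs no further fit. The limiting relative bias is zero at both $\alpha=1$ and $\alpha=\frac23$. Throughout $\mathcal C$ it is at most $(\log r)/\{72(v-1)\}$ in absolute value, which is below 1% for every $v\ge2$.

In smooth problems the added term changes the bias by $O(n^{-2})$ and the variance by $O(n^{-5/2})$. Burman's variance expansion, which runs to order $n^{-2}$, is therefore unchanged. For finite sets of rules with bounded loss, the improvement from order $v^{-1}$ to $v^{-2}$ holds on the scale $n^{-1/2}$ uniformly over all distributions, whether or not there is a power law.

The bias can be the main part of the error. In Example 2, take $\kappa=2$, with $K/n^{1/4}\to\infty$ and $K/n\to0$. The mean squared error of $\mathrm{CV}^*$ is then asymptotically between 1·97 and 4 times that of CV. The mean squared error of $\mathrm{CV}^\dagger$ is of smaller order than either.

## 3. LIMITS TO BIAS CORRECTION

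The losses of the fits could be combined in many other ways, and the sample could be split repeatedly or unequally. To cover these possibilities, fix distinct rational numbers $r_1,\ldots,r_q>1$, and let $n$ be such that all the $n/r_j$ are integers.

A *refitting estimate* is any integrable function, possibly randomized, of the data and of the losses at $Z_1,\ldots,Z_n$ of the following fits: the full fit, and the fits to all subsets of sizes $n/r_1,\ldots,n/r_q$. It has no other access to the problem. The case $q=1$ contains v-fold cross-validation, its repeated version and repeated learning-testing, with or without Burman's corrections. Define
$$\epsilon(r_1,\ldots,r_q)=\inf_S\,\sup_{\mathcal C}\,\limsup_{n\to\infty}\frac{|E(S-s_n)|}{\omega_n},$$
where the infimum is over sequences of refitting estimates.

For the learning size of v-fold cross-validation we prove
$$\frac1{192v^2}\le\epsilon\Big(\frac v{v-1}\Big)\le\frac1{192(v-1)^2}.\tag{3·1}$$
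The infimum is attained by a linear estimate from a single partition, so neither repetition nor nonlinear processing lowers it. The upper bound for $\mathrm{CV}^\dagger$ is larger by the factor $\frac83$, in exchange for zero bias at $\alpha=1$ and $\alpha=\frac23$.

More learning sizes reduce $\epsilon$, at a rate found in Theorem 6·5. No fixed finite set of ratios $r_j$ makes it zero.

## 4. SOME NUMERICAL RESULTS

Table 1 evaluates the limits in Theorem 6·1; no simulation is involved. The coefficients in (2·4) are $\tau_2=2{\cdot}360$, $\tau_5=8{\cdot}417$ and $\tau_{10}=18{\cdot}43$.

Table 1. *Limiting bias as a percentage of the optimism*

| $v$ | Estimate | $\alpha=\frac12$ | $\alpha=\frac23$ | $\alpha=\frac34$ | $\alpha=1$ |
|---|---|---|---|---|---|
| 2 | CV | 0 | 14·7 | 22·7 | 50·0 |
| | $\mathrm{CV}^*$ | −29·3 | −20·6 | −15·9 | 0 |
| | $\mathrm{CV}^\dagger$ | −0·653 | 0 | 0·178 | 0 |
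| 5 | CV | 0 | 4·0 | 6·1 | 12·5 |
| | $\mathrm{CV}^*$ | −10·6 | −7·2 | −5·4 | 0 |
| | $\mathrm{CV}^\dagger$ | −0·069 | 0 | 0·018 | 0 |
| 10 | CV | 0 | 1·8 | 2·7 | 5·6 |
| | $\mathrm{CV}^*$ | −5·1 | −3·5 | −2·6 | 0 |
| | $\mathrm{CV}^\dagger$ | −0·015 | 0 | 0·004 | 0 |

By (2·3), CV and $\mathrm{CV}^*$ each need more than 50 folds to bring the worst relative bias below 1%. Two folds suffice for $\mathrm{CV}^\dagger$.

## 5. CONCLUSIONS

Burman's correction is tuned to optimism proportional to $1/n$, and for the ordinary split of Example 2 it is worse than no correction. Over $\mathcal C$, the same fits permit a relative bias of order $v^{-2}$ and no better. Estimate (2·4) attains this order, at no cost in smooth problems to the order of Burman's variance expansion.

The results concern global minimizers over a set that does not depend on the data. They do not cover greedily grown trees, or rules fitted by one loss and assessed by another. We do not claim that (2·4) reduces variance, and in nonsmooth problems it may increase it. Its use is indicated when bias accumulates over many fitted components, as in Theorem 6·4.

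## 6. SOME TECHNICAL RESULTS

Put $G=v(A+B)$. Since $v^{-1}\sum F_{nj}=F_n$ and $F_n-F_{nj}=v^{-1}(\bar F_{nj}-F_{nj})$,
$$A=R_n-v^{-1}\sum_j L(\hat\theta_j,F_{nj}),\quad G=v^{-1}\sum_j L(\hat\theta_j,\bar F_{nj}-F_{nj}).\tag{6·1}$$
Let $S_{xy}=R_n+xG+yA$. The estimates CV, $\mathrm{CV}^*$ and $\mathrm{CV}^\dagger$ correspond to $(x,y)=(1,-1)$, $(1/r,0)$ and $(1/r-\tau_v/v,\,2\tau_v)$.

THEOREM 6·1. *Assume Condition S.*

(a) *If $M$ is differentiable and $n/m\to r$, then $\{s-E(R_m)\}/c_n\to M(r^{1/2})$ and $\omega_m/c_n\to r^{1/2}M'(r^{1/2})$. Consequently, with $r=v/(v-1)$,*
$$E(S_{xy}-s_n)/c_n\to x\,r^{1/2}M'(r^{1/2})+y\{M(r^{1/2})-M(1)\}-M'(1).\tag{6·2}$$

(b) *If the problem is fixed and $M(1)>0$, then (2·1) holds with $\alpha\ge\frac12$.*

(c) *Under (2·1) with $M(1)>0$, the relative bias of $S_{xy}$ tends to*
$$\rho(\alpha)=x\,r^\alpha+y\,(r^\alpha-1)/(2\alpha)-1.$$
*Under (2·2) it tends to $\int\rho\,d\lambda/\int d\lambda$.*

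Under (2·1), part (a) gives $s-E(R_n)\sim\omega_n/(2\alpha)$. For $\alpha=1$ this is the relation behind the slope heuristics of Arlot & Massart (2009). For $\alpha=\frac23$ it agrees with the factor of about 1·5 that Meyer & Woodroofe (2000) found for the residual degrees of freedom in monotone regression.

To verify Condition S, let $\Theta\subset\mathbb R^k$, let $\theta_0$ be an interior minimizer of $L(\cdot,F)$, and let $\delta_n\to0$. For $\theta_0+\delta_nt\in\Theta$, put
$$g_t=\frac{\ell(\cdot,\theta_0+\delta_nt)-\ell(\cdot,\theta_0)}{c_n},\quad D_n(t)=\int g_t\,dF,\quad W_{nm}(t)=\Big(\frac mn\Big)^{1/2}\int g_t\,d(F-F_m).$$
The hypotheses below are of the kind used by Kim & Pollard (1990).

THEOREM 6·2. (a) *Let $0<\eta<\kappa$ and $p>\kappa/(\kappa-\eta)$. Suppose that, whenever $n/m$ has a finite limit,*

(i) *$D_n(t)\ge c|t|^\kappa$ for some $c>0$, and $D_n\to D$ uniformly on balls;*

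(ii) *$E\sup_{|t|\le a}|W_{nm}(t)|^p\le Ca^{p\eta}$ for all $a\ge1$;*

(iii) *$W_{nm}$ converges weakly, in the uniform norm on each ball, to a nonzero centred Gaussian process $W$ whose law does not depend on the limit of $n/m$.*

*Suppose also that $D(at)=a^\kappa D(t)$ and that $W(a\,\cdot)$ has the law of $a^\eta W$, for all $a>0$. Then Condition S and (2·1) hold, with $M(1)>0$ and $2\alpha=\kappa/(\kappa-\eta)$.*

(b) *Examples 1–3 belong to $\mathcal C$ and have the stated exponents.*

THEOREM 6·3. (a) *For every problem in $\mathcal C$, the limiting relative bias of $\mathrm{CV}^\dagger$ is at most $(\log r)/\{72(v-1)\}$ in absolute value. It is zero if $\lambda$ is supported on $\{\frac23,1\}$.*

(b) *In Example 1, suppose that $\ell(z,\cdot)$ has four continuous derivatives. Suppose that these and $\ell$ are bounded by a function of $z$ with all moments finite. Then*
$$E(\mathrm{CV}^\dagger-\mathrm{CV}^*)=O(n^{-2}),\quad \operatorname{var}(\mathrm{CV}^\dagger-s_n)=\operatorname{var}(\mathrm{CV}^*-s_n)+O(n^{-5/2}).$$

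(c) *Let $N\ge2$, and take the supremum over all $F$ and all sets of at most $N$ rules with losses in $[0,1]$. Then*
$$\limsup_{n\to\infty}\,n^{1/2}\sup|E(\mathrm{CV}^\dagger-s_n)|\le C_Nv^{-2},$$
*where $C_N$ depends only on $N$. For CV and for $\mathrm{CV}^*$, the left-hand side is at least $1/(10v)$.*

THEOREM 6·4. *In Example 2, let $\kappa=2$, $K/n\to0$ and $K/n^{1/4}\to\infty$. Then, in mean square,*
$$\frac{\mathrm{CV}-s_n}{\omega_n}\to\frac{u^2-1}4,\quad\frac{\mathrm{CV}^*-s_n}{\omega_n}\to-\frac{u-1}u,\quad\frac{\mathrm{CV}^\dagger-s_n}{\omega_n}\to0.$$

THEOREM 6·5. *Put $h_j=\log r_j$. Let $V$ be the span of the $2q$ functions $r_j^\alpha$ and $(r_j^\alpha-1)/(2\alpha)$ of $\alpha\in[\frac12,1]$.*

(a) *The minimax bias $\epsilon(r_1,\ldots,r_q)$ equals the uniform distance from the constant function 1 to $V$. It is positive, and is attained by a linear estimate.*

(b) *For $r=v/(v-1)$ and $h=\log r$,*
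$$h^2/192\le\epsilon(r)\le h/\{192(v-1)\},$$
*which implies (3·1). For the estimates $S_{xy}$, the lower bound already holds over any three fixed problems with exponents $\frac12$, $\frac34$ and 1.*

(c) *For fixed $q$, as $\max h_j\to0$,*
$$\epsilon(r_1,\ldots,r_q)\sim\frac{2}{64^q\,(2q+1)!}\prod_{j=1}^qh_j^2.$$

## APPENDIX

### *Proofs of theorems*

We use two results of van der Vaart & Wellner (1996). Both apply to measurable classes of functions whose uniform covering numbers, relative to an envelope, have a fixed polynomial bound.

* *Maximal inequality* (Theorem 2.14.1). For $p\ge2$, the $L^p$ norm of $\sup_f|m^{1/2}\int f\,d(F_m-F)|$ is at most a constant times the $L^p$ norm of the envelope.
* *Limit theorem for changing classes* (Theorem 2.11.22). Suppose that the classes are indexed by a ball and are asymptotically equicontinuous in $L^2(F)$. Suppose that the envelopes have bounded second moments and satisfy the Lindeberg condition, and that the covariances converge. Then the empirical processes converge weakly to the corresponding Gaussian process.

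*Proof of Theorem* 6·1. For (a), note that $\Psi_m(1)=s-E(R_m)$. Substituting $\hat\theta(F_m)$ in the supremum that defines $\Psi_m(\sigma)$ gives
$$\Psi_m(\sigma)\ge\Psi_m(1)+(\sigma-1)\omega_m.$$
Hence, for $0<d<1$,
$$\{\Psi_m(1)-\Psi_m(1-d)\}/d\le\omega_m\le\{\Psi_m(1+d)-\Psi_m(1)\}/d.$$
As in the usual argument for differentiating a limit of convex functions, divide by $c_n$, let $n\to\infty$ and then let $d\to0$. This gives the limit of $\omega_m/c_n$. By (6·1), with $m=n/r$, we have $E(G)=\omega_m$ and $E(A)=\Psi_m(1)-\Psi_n(1)$. This proves (6·2).

For (b), $\Psi_m$ does not depend on $n$. Thus $\Psi_m(\sigma)/c_m\to M(\sigma)$, while $\Psi_m(\sigma)/c_n\to M(\sigma r^{1/2})$. The case $\sigma=1$ shows that $c_m/c_n\to M(r^{1/2})/M(1)$, so
$$M(\sigma r^{1/2})M(1)=M(\sigma)M(r^{1/2})\quad(\sigma>0,\ r\ge1).$$
Each $\Psi_m$ is convex with $\Psi_m(0)=0$. Hence $M$ is continuous on $(0,\infty)$ and $M(\sigma)/\sigma$ is nondecreasing. The functional equation now gives (2·1) for $\sigma\ge1$, with $\alpha\ge\frac12$. Taking $r^{1/2}=1/\sigma$ extends it to $\sigma<1$.

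Part (c) follows on dividing (6·2) by $M'(1)=\lim\omega_n/c_n$. □

*Proof of Theorem* 6·2. For (a), put $Y_n=\sigma(n/m)^{1/2}W_{nm}-D_n$. Then $\Psi_m(\sigma)/c_n=E\sup_tY_n(t)$ and $Y_n(0)=0$.

For $\xi\ge0$ and $d>0$ we have $(\xi-d)_+\le\xi^p/d^{p-1}$. Applying this on the shells $2^i<|t|\le2^{i+1}$, with (i) and (ii), gives
$$E\sup_{|t|>2^I}\{Y_n(t)\}_+\le C\sum_{i\ge I}2^{i\{p\eta-(p-1)\kappa\}}.$$
The bound does not depend on $n$ and tends to zero as $I\to\infty$. On each ball, the supremum of $Y_n$ converges in law by (i) and (iii), and is uniformly integrable by (ii). So Condition S holds with the finite function
$$M(\sigma)=E\sup_t\{\sigma W(t)-D(t)\}.$$
Replacing $t$ by $\sigma^{1/(\kappa-\eta)}t$ gives (2·1). Finally, $M(1)\ge E\{W(t)-D(t)\}_+>0$ for any $t$ at which $W$ has positive variance.

For (b), note that $-W_{nm}$ is the empirical process of $m$ observations indexed by the functions $n^{-1/2}g_t$.

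In Example 1, take $\delta_n=n^{-1/2}$, $c_n=n^{-1}$, $\kappa=2$, $\eta=1$ and $p=3$. Condition (i) follows from compactness and the positive definite Hessian. The functions $n^{-1/2}g_t$ are Lipschitz in $t$, with the Lipschitz constant of $\ell$. By dominated convergence they tend in $L^2(F)$ to $t^{T}\ell'(\cdot,\theta_0)$. The two quoted results give (ii) and (iii), with $W$ linear in $t$.

In Example 2, $\Psi_m$ is $K$ times the corresponding function for the loss $\ell\,1(J=1)$, which has a scalar parameter. For that loss take $\theta_0=0$, $\delta_n=(K/n)^{1/(2\kappa-1)}$ and the normalization $c_n'=\delta_n^\kappa/K$. Then
$$c_n'g_t=(2Y-1)\,1(J=1)\{1(X\le\delta_nt)-1(X\le0)\},\quad D_n(t)=|t|^\kappa/(2\kappa).$$
For $|t|\le a$, the functions $n^{-1/2}g_t$ form a Vapnik–Chervonenkis class of bounded index. Its envelope is $1(J=1,|X|\le a\delta_n)/(c_n'n^{1/2})$, whose second moment is at most $a$. This gives (ii) with $p=2$ and $\eta=\frac12$; the requirement on $p$ holds because $\kappa>1$.

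The envelope is at most $n^{1/2}\delta_n^{\kappa-1}=o(n^{1/2})$, so the Lindeberg condition holds. Also $n^{-1}\int(g_t-g_{t'})^2dF=|t-t'|/2$, and the means $n^{-1/2}D_n(t)$ tend to zero. Thus (iii) holds with $W$ a two-sided Brownian motion of variance $|t|/2$. Summing over the strata gives $c_n=Kc_n'=(K/n)^\alpha$.

Now consider any sequence of problems with $N$ rules and uniformly bounded loss. Suppose that the covariance matrix of the losses tends to $\Sigma$, and that $n^{1/2}\{L(\theta,F)-s\}\to D_\theta\in[0,\infty]$. Necessarily $\min D_\theta=0$. The central limit theorem and uniform integrability give Condition S with $c_n=n^{-1/2}$ and
$$M(\sigma)=E\max_\theta(\sigma W_\theta-D_\theta),\quad W\sim N(0,\Sigma).\tag{A·1}$$
In Example 3 each $D_\theta$ is 0 or $\infty$, so $M$ is linear. It is positive because two of the minimizers have different $W_\theta$. □

*An interpolation formula.* Put $h=\log r\le\log2$, $w=\alpha h$ and
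$$b(w)=\frac{w}{e^w-1}=1-\frac w2+\sum_{i\ge1}\frac{2w^2}{w^2+4\pi^2i^2}.$$
With $d=2\pi i$, the $i$th summand has second derivative $4d^2(d^2-3w^2)/(w^2+d^2)^3$. For $0\le w\le h$ this lies between $4d^{-2}(1-6w^2/d^2)$ and $4d^{-2}$. Therefore
$$\tfrac16(1-h^2/10)\le b''(w)\le\tfrac16,\quad\tfrac12\le1+b'(w)\le\tfrac12+w/6.\tag{A·2}$$

Direct substitution gives
$$b(w)\rho(\alpha)=xw+yh/2-(1-x)b(w).$$
Let $\alpha_1\ne\alpha_2$ lie in $[\frac12,1]$, put $w_i=\alpha_ih$, and denote divided differences by square brackets. Exactly one pair $(x,y)$ makes $\rho$ vanish at $\alpha_1$ and $\alpha_2$, and it has $1-x=1/(1+b[w_1,w_2])$. For this pair,
$$\rho(\alpha)=-\frac{b[w_1,w_2,w]}{b(w)\,(1+b[w_1,w_2])}\,h^2(\alpha-\alpha_1)(\alpha-\alpha_2).\tag{A·3}$$
For $\alpha\le1$ we have $1/b(w)\le1/b(h)=1/\{h(v-1)\}$. Hence (A·2) gives
$$|\rho(\alpha)|\le\frac{h}{6(v-1)}\,|(\alpha-\alpha_1)(\alpha-\alpha_2)|.\tag{A·4}$$

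*Proof of Theorem* 6·3. For $\mathrm{CV}^\dagger$,
$$\rho(\alpha)=r^{\alpha-1}-1+\tau_v\{(r^\alpha-1)/\alpha-r^{\alpha-1}(r-1)\}.$$
This vanishes at $\alpha=1$. At $\alpha=\frac23$ it equals
$$-(u-1)/u+\tau_v(u-1)^2(u+2)/(2u)=0.$$
Since $|(\alpha-\frac23)(\alpha-1)|\le\frac1{12}$ on $[\frac12,1]$, part (a) follows from (A·4) and Theorem 6·1(c).

For (b), write $O_*(a_n)$ for a variable whose $L^p$ norm is $O(a_n)$ for every $p$. Primes on $L$ and $\ell$ denote derivatives in $\theta$. By the maximal inequality, the first three derivatives of $L(\theta,F_m-F)$ are $O_*(m^{-1/2})$ uniformly in $\theta$.

We have $L(\theta,F)-s\ge c|\theta-\theta_0|^2$. The minimizing property therefore gives
$$|\hat\theta(F_m)-\theta_0|\le c^{-1}\sup_\theta|L'(\theta,F_m-F)|=O_*(m^{-1/2}).$$
So all the fits are interior, except on an event whose probability is smaller than any power of $n^{-1}$. By the moment assumption, this event can be absorbed in the remainders. Let $H=L''(\theta_0,F)$. Expanding the stationarity equations gives
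$$d_j=\hat\theta_j-\hat\theta=-H^{-1}L'(\theta_0,F_{nj}-F_n)+O_*(n^{-1}).$$

Put $f(t)=L(\hat\theta+td_j,F_n)$ and $g(t)=L(\hat\theta+td_j,F_{nj})$, so that $f'(0)=g'(1)=0$. The $j$th term in the average $A-B$ is
$$\begin{aligned}g(0)-g(1)-f(1)+f(0)&=\int_0^1t\,(g''-f'')\,dt+\int_0^1(2t-1)f''\,dt\\&=\tfrac12L''(\theta_0,F_{nj}-F_n)[d_j,d_j]+\tfrac16L'''(\theta_0,F)[d_j,d_j,d_j]+O_*(n^{-2}).\end{aligned}$$
This equals $P(U_j)+O_*(n^{-2})$, where $P$ is a fixed cubic form and $U_j=\sum_ia_{ij}\zeta_i$. Here $\zeta_i$ is the centred vector of first and second derivatives of $\ell(Z_i,\cdot)$ at $\theta_0$. The weights $a_{ij}$ are those of $F_{nj}-F_n$, so $|a_{ij}|\le1/n$ and $\sum_ia_{ij}=0$.

Third moments of $U_j$ are $O(n^{-2})$. Hence $E(A-B)=O(n^{-2})$, which is the first assertion. Also $A-B=O_*(n^{-3/2})$.

Next, $\mathrm{CV}^*-s_n=T+O_*(n^{-1})$, where $T=L(\theta_0,F_n-F)$. Because $\sum_ia_{ij}=0$, the variables $T$ and $U_j$ are uncorrelated. Thus only fourth cumulants contribute to $E\{TP(U_j)\}$, which is $O(n^{-3})$. By the Cauchy–Schwarz inequality, the other terms in $\operatorname{cov}(\mathrm{CV}^*-s_n,A-B)$ are $O(n^{-5/2})$. Since $\operatorname{var}(A-B)=O(n^{-3})$, this proves (b).

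For (c), choose problems along which the upper limit is attained, and pass to a subsequence on which (A·1) holds. Then $M(\sigma)=E\{f(\sigma\xi)\}$, where $\xi$ is standard normal in $\mathbb R^N$ and $|f(z)|\le|z|$. Differentiating the normal density in $\sigma$ shows that $M$ is smooth. It also bounds $M$ and its first three derivatives on $[1,2^{1/2}]$ in terms of $N$ alone.

For $\mathrm{CV}^\dagger$, the right-hand side of (6·2) vanishes when $M$ is $1$, $\sigma^{4/3}$ or $\sigma^2$. Subtract from $M$ the combination of these three functions that agrees with it to second order at $\sigma=1$. At $\sigma=r^{1/2}$, the remainder is $O(v^{-3})$ and its derivative is $O(v^{-2})$, with constants depending only on $N$. Since $\tau_v=O(v)$, we have $x=O(1)$ and $y=O(v)$. The upper bound follows.

For the lower bounds, take the two constant classifiers and $\operatorname{pr}(Y=1)=\frac12(1+dn^{-1/2})$. Then $M(\sigma)=E(\sigma\xi-d)_+$ with $\xi$ standard normal. Let $\phi$ and $\Phi$ be the normal density and distribution function. By (6·2), the limit for CV at $d=1$ is $\Phi(1)-\Phi(r^{-1/2})$, and the limit for $\mathrm{CV}^*$ at $d=0$ is $\phi(0)(r^{-1/2}-1)$. Both are at least $\phi(1)/(2v)>1/(10v)$ in absolute value. □

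*Proof of Theorem* 6·4. The means converge by Theorems 6·1 and 6·2. Also $\omega_n$ has exact order $(K/n)^{2/3}$, so $n\omega_n^2\to\infty$. It suffices to show that $\operatorname{var}(S_{xy}-s_n)=O(n^{-1})$.

Write $S_{xy}-s_n=\sum_{k=1}^K\xi_k$, where $\xi_k$ is the same error for the loss $\ell\,1(J=k)$. Put
$$V_k=\max_j\sup_\theta\Big|\int\ell(\cdot,\theta)\,1(J=k)\,d(\bar F_{nj}-F)\Big|.$$
The maximal inequality gives $E(V_k^2)=O\{(nK)^{-1}\}$. In stratum $k$, each fit has risk within $2V_k$ of the minimum. Each average loss entering $\xi_k$ is therefore within $3V_k$ of that minimum. The coefficients of these averages sum to zero, so $|\xi_k|\le CV_k$.

Let $Z^{(k)}$ equal $Z$ when $J=k$, and a dummy symbol otherwise. After a constant is subtracted, a function $f$ of $Z^{(k)}$ vanishes outside stratum $k$. Then $(Ef)^2\le E(f^2)/K$, so $(Ef)^2\le\operatorname{var}(f)/(K-1)$. For two such functions $f$ and $g$ in different strata, $\operatorname{cov}(f,g)=-Ef\,Eg$. Hence the maximal correlation of $Z^{(k)}$ and $Z^{(l)}$ is at most $1/(K-1)$ for $k\ne l$.

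The maximal correlation between two vectors formed from independent pairs is the largest of the maximal correlations of the pairs (Witsenhausen, 1975). As $\xi_k$ is a function of $Z_1^{(k)},\ldots,Z_n^{(k)}$, we obtain $|\operatorname{cov}(\xi_k,\xi_l)|\le\operatorname{var}(\xi_1)/(K-1)$. Therefore $\operatorname{var}(\sum\xi_k)\le2KE(\xi_1^2)=O(n^{-1})$. □

*Proof of Theorem* 6·5. Let $e$ be the distance from 1 to $V$. The functions $\alpha$, $1$, $r_j^\alpha$ and $\alpha r_j^\alpha$ are linearly independent, so $e>0$. As $V$ contains a strictly positive function, $e<1$.

For the upper bound in (a), take one learning set of each size. Let $G_j$ be the test error of the $j$th fit minus its training error, and let $A_j$ be $R_n$ minus that training error. Consider $R_n+\sum(x_jG_j+y_jA_j)$. By Theorem 6·1(a), its limiting relative bias is the $\lambda$-average of
$$\sum_j\{x_jr_j^\alpha+y_j(r_j^\alpha-1)/(2\alpha)\}-1.$$
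The best uniform approximation makes this at most $e$ in absolute value.

For the lower bound we construct two problems that give every refitting estimate identical inputs. The duality step is standard in optimal recovery (Micchelli & Rivlin, 1977). The use of rules that single out sample points is akin to the examples of Shalev-Shwartz et al. (2010).

By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda_+-\lambda_-$ on $[\frac12,1]$ that annihilates $V$, has total variation 1 and has total mass $e$. Its two parts have masses $(1\pm e)/2$. Let $M$ be given by (2·2) with $\lambda=\lambda_+$ or $\lambda_-$, and put $M^*(a)=\sup_{\sigma\ge0}\{a\sigma-M(\sigma)\}$.

Let $F$ be uniform on $[0,1]$. For a finitely supported function $\theta$ on $[0,1]$, put $\|\theta\|^2=n^{-1}\sum_z\theta(z)^2$. Let $\Theta$ consist of those $\theta$ with $M^*(\|\theta\|)<\infty$, and define
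$$\ell(z,\theta)=M(1)+M^*(\|\theta\|)-\theta(z).$$
Since $\int\theta\,dF=0$ and $\min M^*=0$, we have $s=M(1)$.

The observations are almost surely distinct. With $r=n/m$, the Cauchy–Schwarz inequality gives $\int\theta\,dF_m\le r^{1/2}\|\theta\|$. Equality holds exactly when $\theta$ is a nonnegative constant on the $m$ observations and zero elsewhere. Convex duality then gives $\Psi_m(\sigma)=M(\sigma r^{1/2})$. Both problems therefore belong to $\mathcal C$, with $c_n=1$; any other normalization is obtained by rescaling the loss.

The unique fit to a set of size $n/r$ has norm $M'(r^{1/2})$. Its loss is
$$M(1)-M(r^{1/2})\ \text{ on that set},\quad M(1)-M(r^{1/2})+r^{1/2}M'(r^{1/2})\ \text{ elsewhere}.$$
For $r=r_j$, both values are integrals of members of $V$ with respect to $\lambda$, so they agree in the two problems. For $r=1$, all $n$ observed losses are zero in both. However, $s_n=\omega_n=M'(1)=(1\pm e)/2$.

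A refitting estimate thus has the same mean, $\mu$ say, in the two problems, and
$$|\mu-\tfrac12(1+e)|+|\mu-\tfrac12(1-e)|\ge e=e\{\tfrac12(1+e)+\tfrac12(1-e)\}.$$
For every $n$, one of the two relative biases is at least $e$ in absolute value. This proves (a).

For the upper bound in (b), apply (A·4) with $\alpha_1,\alpha_2=\frac34\pm2^{1/2}/8$. For these points, $|(\alpha-\alpha_1)(\alpha-\alpha_2)|\le\frac1{32}$ on $[\frac12,1]$.

For the lower bound, consider the vector with components $r^\alpha$ and $(r^\alpha-1)/(2\alpha)$. Their ratio is $2\{w+b(w)\}/h$, which is strictly increasing by (A·2). So the vector at $\alpha=\frac34$ is a combination of those at $\frac12$ and 1, with positive coefficients $p_1$ and $p_2$. Hence, for every $(x,y)$,
$$\rho(\tfrac34)-p_1\rho(\tfrac12)-p_2\rho(1)=p_1+p_2-1=\Delta,$$
say. To evaluate $\Delta$, choose $(x,y)$ so that $\rho(\frac12)=\rho(1)=0$. Then (A·2), (A·3) and $1/b(w)\ge1+w/2$ give
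$$\Delta\ge\frac{h^2}{96}\,\frac{(1+3h/8)(1-h^2/10)}{1+h/4}\ge\frac{h^2/96}{1-h^2/192}.$$
The last step uses, for $h\le\log2$, the bounds
$$\frac{1+3h/8}{1+h/4}\ge1+\frac h{10},\quad\Big(1-\frac{h^2}{10}\Big)\Big(1-\frac{h^2}{192}\Big)\ge1-\frac h{13},$$
whose right-hand sides have product at least 1. For every $(x,y)$, therefore, one of $|\rho(\frac12)|$, $|\rho(\frac34)|$ and $|\rho(1)|$ is at least $\Delta/(2+\Delta)\ge h^2/192$. Finally, $1/v\le h\le1/(v-1)$ gives (3·1).

For (c), put $f_\alpha(t)=e^{\alpha t}/\alpha$, and let $t_0,\ldots,t_{2q+1}$ be the nodes $0,h_1,h_1,\ldots,h_q,h_q,0$. Define $d_i(\alpha)=i!\,f_\alpha[t_0,\ldots,t_i]$. The space $V$ is spanned by the functions $f_\alpha(h_j)-f_\alpha(0)$ and $f_\alpha'(h_j)$, and hence by $d_1,\ldots,d_{2q}$. Newton's interpolation formula, differentiated at $t=0$, shows that
$$1-\frac{\prod h_j^2}{(2q+1)!}\,d_{2q+1}\in V.$$
Thus $e$ is $\prod h_j^2/(2q+1)!$ times the distance from $d_{2q+1}$ to $V$.

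By the mean value theorem for divided differences, $d_i(\alpha)\to\alpha^{i-1}$ uniformly as $\max h_j\to0$. These limits are linearly independent. So the distance from $d_{2q+1}$ to $V$ tends to the distance from $\alpha^{2q}$ to the polynomials of lower degree on $[\frac12,1]$. By Chebyshev's theorem this is $2\times8^{-2q}$. □
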